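\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}\newcommand{\cP}{\mathcal{P}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\ba}{\mathbf{a}}
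\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}\newcommand{\bo}{\mathbf{o}}
\newcommand{\bp}{\mathbf{p}}\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\zero}{\mathbf{0}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TCG}{\mathrm{TriCG}}\newcommand{\TMR}{\mathrm{TriMR}}

\title{Worst-case convergence factors of TriCG and TriMR\\
under convex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du and Fan [arXiv:2611.04189] showed that TriCG and TriMR obey the same
convergence bound for symmetric quasi-definite linear systems. Its factor per
iteration is about $1-1/\sigma$, where $\sigma$ is the scaled norm of the
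off-diagonal block. We ask what remains of this when the unknowns are confined
to closed convex sets. Both methods have natural constrained versions, which we
analyze with exactly solved subproblems. As $\sigma\to\infty$, their worst-case
convergence factors over all dimensions are
$1-(\pi+o(1))/(4\sigma\ln\sigma)$ for TriMR and
$1-\sigma^{-(\pi+o(1))\sigma}$ for TriCG. Thus constraints cost TriMR exactly a
logarithm, while TriCG can become superexponentially slow.
\end{abstract}

\section{Introduction}
Let $\bM\in\R^{m\times m}$ and $\bN\in\R^{n\times n}$ be symmetric positive
definite, and let $\bA\in\R^{m\times n}$. Given nonempty closed convex sets
$\cX\subseteq\R^m$ and $\cY\subseteq\R^n$, we study the problem
\begin{equation}\label{eq:problem}
\min_{\bx\in\cX}\max_{\by\in\cY}\mathcal L(\bx,\by),\quad
\mathcal L(\bx,\by)=\tfrac12\bx^\top\bM\bx+\bx^\top\bA\by
-\tfrac12\by^\top\bN\by-\bb^\top\bx-\bc^\top\by .
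\end{equation}
For example, a regularized quadratic program with inequality constraints has
this form, with nonnegative orthants for $\cX$ and $\cY$. Without constraints,
\eqref{eq:problem} is the symmetric quasi-definite (SQD) linear system
\begin{equation}\label{eq:sqd}
\begin{bmatrix}\bM&\bA\\ \bA^\top&-\bN\end{bmatrix}
\begin{bmatrix}\bx\\ \by\end{bmatrix}
=\begin{bmatrix}\bb\\ \bc\end{bmatrix}.
\end{equation}
Throughout, $\sigma>0$ is an upper bound for $\|\bM^{-1/2}\bA\bN^{-1/2}\|$.

The methods TriCG and TriMR of Montoison and Orban \cite{MO} solve
\eqref{eq:sqd} on the pair of subspaces produced by the Saunders--Simon--Yip
(SSY) process \cite{SSY}. The first imposes a Galerkin condition, and the second
minimizes the residual. Du and Fan \cite[Theorems 4.1 and 5.1]{DF} proved that
the TriCG error never exceeds the TriMR residual, in the natural weighted norms.
They deduced a common bound for both methods, whose factor per iteration is at
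most
\begin{equation}\label{eq:DF}
\frac{\sigma}{1+\sqrt{1+\sigma^2}}=1-\frac{1+o(1)}{\sigma}.
\end{equation}

Both methods can be described without using linearity. The TriCG iterate is the
saddle point of $\mathcal L$ on the current subspaces. The TriMR iterate
minimizes the duality gap on them. New directions come from the best response of
each block of unknowns to the other block. This description makes sense for
\eqref{eq:problem}, where the Chebyshev polynomials behind \eqref{eq:DF} are no
longer available. Does the rate \eqref{eq:DF} survive the constraints, and do the
two methods still share a rate?

In this paper, we answer both questions. Let $g_k$ be the duality gap after $k$
iterations of one of the constrained methods defined in
Section~\ref{sec:methods}, with all subproblems solved exactly. Without
constraints, $\sqrt{2g_k}$ is the weighted residual norm. We therefore define
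the worst-case convergence factor by
\begin{equation}\label{eq:rho}
\rho(\sigma)=\limsup_{k\to\infty}\bigl(\sup g_k/g_0\bigr)^{1/(2k)} .
\end{equation}
The supremum is over all dimensions, all problems \eqref{eq:problem} with
$\|\bM^{-1/2}\bA\bN^{-1/2}\|\le\sigma$, and all feasible initial guesses with
$g_0>0$. We prove that, as $\sigma\to\infty$,
\begin{equation}\label{eq:main}
1-\rho^{\TMR}(\sigma)=\frac{\pi+o(1)}{4\sigma\ln\sigma},\qquad
1-\rho^{\TCG}(\sigma)=\sigma^{-(\pi+o(1))\sigma}.
\end{equation}
The upper bounds on $g_k$ are explicit and hold for every $\sigma$. The matching
examples use polytopes whose dimension grows with $k$.

The closest earlier algorithms come from game theory. Constrained TriCG is an
analogue of the double oracle algorithm \cite{MGB}, and it is related to
simplicial decomposition \cite{LH}. Constrained TriMR is an analogue of the
anytime double oracle algorithm of McAleer et al.\ \cite{ADO}, who proved
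monotonicity of the gap and finite termination for finite games. Zhang and
Sandholm \cite{ZS} gave lower bounds for the double oracle algorithm that are
exponential in the description size of a stochastic game. These works do not
give dimension-free linear rates. A comparison with a single line search, as in
the analysis of conditional gradient methods \cite{Bach}, leads for TriMR only
to iteration counts of order $\sigma^2$. Order $\sigma$ is attained by the method
of Chambolle and Pock \cite{CP}, which uses extrapolation and step sizes
computed from $\sigma$. By \eqref{eq:main}, plain gap minimization, with no
parameters, comes within a logarithm of that order, and no closer. Our upper
bound for TriCG follows the relaxed quasi-orthogonality approach to nested
Galerkin approximations of Feischl \cite{Fe}; see also \cite{FN,Ga}. We are not
aware of an earlier version of either formula in \eqref{eq:main}.

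Section~\ref{sec:gap} introduces the duality gap, and Section~\ref{sec:methods}
defines the two methods. Section~\ref{sec:prelim} collects auxiliary results.
Sections~\ref{sec:mr} and~\ref{sec:cg} prove upper and lower bounds for TriMR and
TriCG when $\bM$ and $\bN$ are identity matrices. Section~\ref{sec:general}
removes this assumption and proves \eqref{eq:main}, and
Section~\ref{sec:end} concludes.

\emph{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms. For a positive
definite $\bG$, we put $\langle\bu,\bv\rangle_\bG=\bu^\top\bG\bv$ and
$\|\bu\|_\bG^2=\langle\bu,\bu\rangle_\bG$. The conjugate transpose of $\bu$ is
$\bu^*$, and $\be_j$ is a coordinate vector. The affine and convex hulls are
$\aff$ and $\conv$. A stacked vector is written $(\bx,\by)$. The symbol $o(1)$
refers to $\sigma\to\infty$.

\section{The duality gap and best responses}\label{sec:gap}
Until Section~\ref{sec:general}, we assume $\bM=\bI$ and $\bN=\bI$. Put
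$\cC=\cX\times\cY$ and
\[
\bS=\begin{bmatrix}\zero&\bA\\-\bA^\top&\zero\end{bmatrix},\qquad
\bd=(\bb,-\bc),\qquad \br(\bs)=\bd-(\bI+\bS)\bs .
\]
Then $\bS$ is skew-symmetric, $\|\bS\|\le\sigma$, and $\br(\bs)$ is the residual
of \eqref{eq:sqd} up to the sign of its second block. For $\bs=(\bx,\by)$ and
$\bv=(\bx',\by')$, the difference
$\mathcal L(\bx,\by')-\mathcal L(\bx',\by)$ equals
\begin{equation}\label{eq:psi}
\psi(\bs,\bv)=\tfrac12\|\bs\|^2-\tfrac12\|\bv\|^2+\bd^\top(\bv-\bs)
+\bs^\top\bS\bv=\br(\bs)^\top(\bv-\bs)-\tfrac12\|\bv-\bs\|^2 .
\end{equation}
The first expression gives $\psi(\bs,\bv)=-\psi(\bv,\bs)$ and
\begin{equation}\label{eq:triangle}
\psi(\bu,\bv)+\psi(\bv,\bw)-\psi(\bu,\bw)=(\bv-\bu)^\top\bS(\bw-\bv).
\end{equation}

The \emph{duality gap} is $g(\bs)=\max_{\bv\in\cC}\psi(\bs,\bv)$. It is strongly
convex. The maximizer $\bp(\bs)$ is the \emph{best response} to $\bs$. It is the
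projection of $\bs+\br(\bs)=\bd-\bS\bs$ onto $\cC$. Without constraints,
$g(\bs)=\frac12\|\br(\bs)\|^2$.

Let $\cD\subseteq\cC$ be nonempty, closed and convex. Since $\bI+\bS$ is strongly
monotone, there is a unique \emph{Galerkin point} $\bs_\cD\in\cD$ with
$\br(\bs_\cD)^\top(\bv-\bs_\cD)\le0$ for all $\bv\in\cD$. By \eqref{eq:psi},
this condition reads
\begin{equation}\label{eq:galerkin}
\psi(\bv,\bs_\cD)\ge\tfrac12\|\bv-\bs_\cD\|^2,\qquad\bv\in\cD .
\end{equation}
The solution of \eqref{eq:problem} is $\bs_\star=\bs_\cC$, and therefore
\begin{equation}\label{eq:error}
\|\bs-\bs_\star\|^2\le2g(\bs),\qquad\bs\in\cC .
\end{equation}

To recognize best responses and minimizers of $g$, define
\begin{align*}
\Delta_1(\bs,\bp;\bv)&=\psi(\bs,\bp)-\psi(\bs,\bv)-\tfrac12\|\bv-\bp\|^2,\\
\Delta_2(\bs,\bp;\bv)&=\psi(\bv,\bp)-\psi(\bs,\bp)-\tfrac12\|\bv-\bs\|^2 .
\end{align*}

\begin{lemma}\label{lem:opt}
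Both functions are affine in $\bv$. A point $\bp\in\cC$ equals $\bp(\bs)$ if and
only if $\Delta_1(\bs,\bp;\cdot)\ge0$ on $\cC$. A point $\bs\in\cD$ minimizes $g$
over $\cD$ if and only if $\Delta_2(\bs,\bp(\bs);\cdot)\ge0$ on $\cD$.
\end{lemma}

\begin{proof}
Let $\nabla_1$ and $\nabla_2$ denote the partial gradients. Taylor's formula
gives $\Delta_1=-\nabla_2\psi(\bs,\bp)^\top(\bv-\bp)$ and
$\Delta_2=\nabla_1\psi(\bs,\bp)^\top(\bv-\bs)$. The function
$g(\bs)=\frac12\|\br(\bs)\|^2-\frac12\operatorname{dist}(\bd-\bS\bs,\cC)^2$ is
differentiable, and $\psi(\cdot,\bp(\bs))$ touches it from below at $\bs$. Hence
$\nabla g(\bs)=\nabla_1\psi(\bs,\bp(\bs))$. The two criteria are thus the
first-order optimality conditions of convex problems.
\end{proof}

\section{Constrained TriCG and TriMR}\label{sec:methods}
Start from $\bs_0=(\bx_0,\by_0)\in\cC$. Given $\bs_0,\dots,\bs_{k-1}$, write
$\bp_j=\bp(\bs_j)=(\widetilde\bx_j,\widetilde\by_j)$ and set
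\begin{equation}\label{eq:sets}
\cX_k=\cX\cap\aff\{\bx_0,\widetilde\bx_0,\dots,\widetilde\bx_{k-1}\},\quad
\cY_k=\cY\cap\aff\{\by_0,\widetilde\by_0,\dots,\widetilde\by_{k-1}\},
\end{equation}
and $\cC_k=\cX_k\times\cY_k$.
\begin{itemize}
\item \emph{Constrained TriCG} takes for $\bs_k$ the Galerkin point of $\cC_k$.
\item \emph{Constrained TriMR} takes for $\bs_k$ the minimizer of $g$ over
$\cC_k$.
\end{itemize}
We write $g_k=g(\bs_k)$. If earlier products are stored, an iteration needs one
new product with $\bA$ and one with $\bA^\top$. It also needs the solution of a
subproblem in at most $2k$ variables, which involves the sets $\cX$ and $\cY$.
We count iterations only.

These are extensions of the methods of \cite{MO}. Suppose that there are no
constraints, that $\bs_0=\zero$, and that the SSY process generates subspaces
$\mathcal U_j$ and $\mathcal V_j$ of dimension $j$ for $j\le k$. They satisfy
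$\bb\in\mathcal U_1$, $\bc\in\mathcal V_1$,
$\bA\mathcal V_j\subseteq\mathcal U_{j+1}$ and
$\bA^\top\mathcal U_j\subseteq\mathcal V_{j+1}$. Since
$\bp(\bx,\by)=(\bb-\bA\by,\bA^\top\bx-\bc)$, induction gives
$\cC_k\subseteq\mathcal U_k\times\mathcal V_k$. As long as each best response
enlarges both sets in \eqref{eq:sets}, equality holds by dimension, and $\bs_k$
is the usual TriCG or TriMR iterate.

Our upper bounds use only that the sets $\cC_k\subseteq\cC$ are closed and
convex, and that
\begin{equation}\label{eq:nested}
\bs_i,\ \bp_i\in\cC_j\qquad\text{for } i<j .
\end{equation}
This property is preserved by a shift of the indices.

\section{Auxiliary results}\label{sec:prelim}
\subsection{Relation between the Galerkin error and the minimal gap}
The comparison in \cite[Theorem 4.1]{DF} says that
$\|\bs_\cD-\bs_\star\|^2\le2\min_\cD g$ for the SSY subspaces. It survives the
constraints with a different constant.

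\begin{theorem}\label{thm:compare}
Every nonempty closed convex set $\cD\subseteq\cC$ satisfies
$\|\bs_\cD-\bs_\star\|^2\le4\min_\cD g$.
\end{theorem}

\begin{proof}
Let $\bv\in\cD$ and $\delta=\|\bs_\cD-\bs_\star\|$. By \eqref{eq:psi} and
\eqref{eq:galerkin},
\begin{align*}
g(\bv)\ge\psi\bigl(\bv,\tfrac12(\bs_\cD+\bs_\star)\bigr)
&=\tfrac12\psi(\bv,\bs_\cD)+\tfrac12\psi(\bv,\bs_\star)+\tfrac18\delta^2\\
&\ge\tfrac14\|\bv-\bs_\cD\|^2+\tfrac14\|\bv-\bs_\star\|^2+\tfrac18\delta^2
\ge\tfrac14\delta^2.\qedhere
\end{align*}
\end{proof}

Hence the Galerkin points of the sets built by TriMR converge at least at the
rate of TriMR. The difference in \eqref{eq:main} arises because, under
constraints, the two methods build different sets.

\subsection{Two lemmas on sequences}
For a finitely supported sequence $(\bz_j)_{j\in\mathbb Z}$ of real vectors and
$h\ge1$, put
\[
\Omega_h=\sum_j\bz_j^\top\bS\bz_{j+h},\qquad
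D_h=\sum_j\|\bz_{j+h}-\bz_j\|^2 .
\]

\begin{lemma}\label{lem:fourier}
Let $(a_h)_{h\ge1}$ and $(b_h)_{h\ge1}$ be nonnegative summable sequences with
$|\sum_ha_h\sin h\xi|\le\sum_h2b_h(1-\cos h\xi)$ for all real $\xi$. Then
$\sum_ha_h\Omega_h\le\sigma\sum_hb_hD_h$.
\end{lemma}

\begin{proof}
Let $\widehat\bz(\xi)=\sum_j\bz_je^{-\ii j\xi}$. The function
$\ii\,\widehat\bz^*\bS\widehat\bz$ is real, and its modulus is at most
$\sigma\|\widehat\bz\|^2$. The claim follows from Parseval's identities
\[
\Omega_h=\frac1{2\pi}\int_{-\pi}^{\pi}
(\ii\,\widehat\bz^*\bS\widehat\bz)\sin h\xi\,d\xi,\qquad
D_h=\frac1{2\pi}\int_{-\pi}^{\pi}2(1-\cos h\xi)\|\widehat\bz\|^2\,d\xi .
\qedhere
\]
\end{proof}

The next lemma is a variant of a standard argument; compare
\cite[Section 3.2]{Fe}.

\begin{lemma}\label{lem:sum}
Let $g_j\ge0$, let $\ell$ be an integer, and let $0<\Lambda<\ell$. Suppose that
$\sum_{j=k+1}^{k+\ell}g_j\le\Lambda g_k$ for all $k\ge0$. Then
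\begin{equation}\label{eq:linear}
g_k\le(1+\Gamma)(1+1/\Gamma)^{-k}g_0,\qquad k\ge0,
\end{equation}
with $\Gamma=\Lambda/(1-\Lambda/\ell)$.
\end{lemma}

\begin{proof}
Put $k_0=k$, and choose $k_{i+1}\in(k_i,k_i+\ell]$ with
$g_{k_{i+1}}\le(\Lambda/\ell)g_{k_i}$. The intervals $(k_i,k_i+\ell]$ cover all
$j>k$. So the tails $t_k=\sum_{j\ge k}g_j$ satisfy
$t_{k+1}\le\Gamma g_k=\Gamma(t_k-t_{k+1})$. Thus
$g_k\le t_k\le(1+1/\Gamma)^{-k}t_0$, and $t_0\le(1+\Gamma)g_0$.
\end{proof}

\subsection{One-block problems}\label{sec:oneblock}
Section~\ref{sec:gap} applies to any nonempty closed convex set $\cC$, any vector
$\bd$ and any skew-symmetric matrix $\bS$, with $\psi$ defined by
\eqref{eq:psi}. We call such data a \emph{one-block problem}. The two methods are
run on it with $\cC_k=\cC\cap\aff\{\bs_0,\bp_0,\dots,\bp_{k-1}\}$.

Given such a run, consider \eqref{eq:problem} with $\cX=\cY=\cC$, $\bA=\bS$,
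$\bb=-\bc=\bd$ and initial guess $(\bs_0,\bs_0)$. Then $\mathcal L=\psi$. In
terms of the one-block quantities, the point $(\bx,\by)$ has best response
$(\bp(\by),\bp(\bx))$ and gap $g(\bx)+g(\by)$, and the point $(\bs,\bs)$ has
residual $(\br(\bs),\br(\bs))$. By induction and uniqueness, either method
produces the sets $\cC_k\times\cC_k$ and the iterates $(\bs_k,\bs_k)$. It
therefore suffices to prove lower bounds for one-block problems.

\section{Convergence bounds for constrained TriMR}\label{sec:mr}
\subsection{An upper bound}
When the gap decreases slowly, the best responses form a path of H\"older type
with exponent $1/2$. Each iteration forces this path to sweep out a definite
area with respect to $\bS$. The exponent $1/2$ is the critical one in Young's
theory of such area integrals \cite{Yo}, and this is the source of the logarithm.

\begin{theorem}\label{thm:mrupper}
The gaps of constrained TriMR are nonincreasing and satisfy
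\begin{equation}\label{eq:mrwindow}
\sum_{j=k+1}^{k+\ell}g_j\le\frac{2\sigma}{\pi}(\ln\ell+21)\,g_k,
\qquad k\ge0,\ \ell\ge1 .
\end{equation}
Consequently, \eqref{eq:linear} holds with a constant
$\Gamma=(2/\pi+o(1))\sigma\ln\sigma$ that depends only on $\sigma$.
\end{theorem}

\begin{proof}
Let $i<j$. By \eqref{eq:nested} and Lemma~\ref{lem:opt},
$\psi(\bv,\bp_j)\ge g_j$ for $\bv=\bp_i$ and for $\bv=\bs_i$. The same lemma
gives $\psi(\bs_i,\bp_j)\le g_i-\frac12\|\bp_j-\bp_i\|^2$. Hence
\begin{equation}\label{eq:holder}
\psi(\bp_i,\bp_j)\ge g_j,\qquad\|\bp_j-\bp_i\|^2\le2(g_i-g_j).
\end{equation}
In particular, the gaps are nonincreasing.

It suffices to prove \eqref{eq:mrwindow} for $k=0$. Put $\bz_j=\bp_j-\bp_0$ for
$0\le j\le\ell$, $\bz_j=(2-j/\ell)\bz_\ell$ for $\ell\le j\le2\ell$, and
$\bz_j=\zero$ otherwise. The terms of $\Omega_1$ with $j\ge\ell$ vanish because
$\bS$ is skew-symmetric. Summing \eqref{eq:triangle} over the triples
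$(\bp_0,\bp_j,\bp_{j+1})$ gives
\begin{equation}\label{eq:area}
\sum_{j=1}^{\ell}g_j\le\sum_{j=0}^{\ell-1}\psi(\bp_j,\bp_{j+1})
=\psi(\bp_0,\bp_\ell)+\Omega_1 .
\end{equation}
We have $\|\bz_j\|^2\le2g_0$ by \eqref{eq:holder}, and
$\|\bp_0-\bs_0\|^2\le2g_0$ because $\Delta_1(\bs_0,\bp_0;\bs_0)\ge0$. So
\eqref{eq:triangle} yields
\begin{equation}\label{eq:chord}
\psi(\bp_0,\bp_\ell)=\psi(\bs_0,\bp_\ell)-g_0+(\bp_0-\bs_0)^\top\bS\bz_\ell
\le2\sigma g_0 .
\end{equation}

To estimate $D_h$, write $\bz_j=\bz_j'-\bz_j''$ with
$\bz_j'=\bz_{\min(j,\ell)}$. By \eqref{eq:holder} and telescoping,
$\sum_j\|\bz'_{j+h}-\bz'_j\|^2\le2hg_0$. The sequence $\bz''$ has $\ell$
increments equal to $\bz_\ell/\ell$ and is otherwise constant, so
$\sum_j\|\bz''_{j+h}-\bz''_j\|^2\le2h^2g_0/\ell$. Therefore
\[
D_h\le2hg_0\bigl(1+\sqrt{h/\ell}\bigr)^2\le2hg_0\bigl(1+3\sqrt{h/\ell}\bigr),
\qquad h\le\ell .
\]
For $h>\ell$, we use $D_h\le4\sum_j\|\bz_j\|^2\le16\ell g_0$. The Fourier series
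\[
|\sin\xi|\le2\Bigl|\sin\frac\xi2\Bigr|
=\sum_{h\ge1}\frac{8(1-\cos h\xi)}{\pi(4h^2-1)}
\]
and Lemma~\ref{lem:fourier} now give
\[
\Omega_1\le\frac{2\sigma g_0}{\pi}\Biggl[\,\sum_{h\le\ell}\frac{4h}{4h^2-1}
\Bigl(1+3\sqrt{h/\ell}\Bigr)+\sum_{h>\ell}\frac{32\ell}{4h^2-1}\Biggr]
\le\frac{2\sigma g_0}{\pi}\Bigl(\ln\ell+\frac43+8+8\Bigr).
\]
Here we used that $4h/(4h^2-1)$ is at most $4/(3h)$, and at most
$\ln(h/(h-1))$ for $h\ge2$. Since $4/3+16+\pi<21$, \eqref{eq:area} and
\eqref{eq:chord} prove \eqref{eq:mrwindow}.

Finally, Lemma~\ref{lem:sum} applies with
$\Lambda=(2\sigma/\pi)(\ln\ell+21)$ whenever $\ell$ is large enough. For large
$\sigma$, take $\ell=\lceil\sigma\ln^2\sigma\rceil$. Then
$\Lambda=(2/\pi+o(1))\sigma\ln\sigma$ and $\Lambda/\ell=o(1)$.
\end{proof}

\subsection{A matching lower bound}
The next theorem shows that neither the logarithm nor the constant $2/\pi$ can
be improved.

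\begin{theorem}\label{thm:mrlower}
Let $0<\eta<1$, let $\sigma$ be sufficiently large in terms of $\eta$, and put
\[
\lambda=\frac{(1+8\eta)\pi}{4\sigma\ln\sigma},\qquad q=e^{-\lambda}.
\]
There is a constant $c=c(\eta,\sigma)>0$ with the following property. For every
$K\ge0$, there is a problem \eqref{eq:problem}, with $\|\bA\|\le\sigma$ and with
polytopes $\cX$ and $\cY$, on which constrained TriMR started from zero satisfies
$g_K\ge c\,q^{2K}g_0>0$.
\end{theorem}

\begin{proof}
We build a slow model trajectory in a fixed dimension. An initial unconstrained
run then spans the space that contains it, and extra coordinates release its
points one iteration at a time.

\emph{Step 1: the model trajectory.} In this step, the constants in $O(\cdot)$
depend only on $\eta$. Put
\[
\mu=\frac\lambda\eta,\quad C=1+\eta,\quad G=\frac{(1+\eta)(1+2\eta)}{2\eta},\quad
F(t)=\frac2\pi\int_0^\infty\frac{\sin tx}{1+x^2}\,dx .
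\]
The function $F$ is continuous. It is positive for $t>0$ because the weight is
decreasing. Splitting the integral at $x=1/t$ gives
$F(t)=(2/\pi)t\ln(1/t)+O(t)$ as $t\to0$.

Choose an integer $H$ with $q^H\le\sigma^{-2}$. The mean of $e^{\ii\mu hx}$ under
the probability measure $(2/\pi)\,dx/(1+x^2)$ on $(0,\infty)$ is
$e^{-\mu h}+\ii F(\mu h)$. By Carath\'eodory's theorem, there are points
$w_1,\dots,w_L$ on the unit circle and weights $\nu_l\ge0$ with sum $1$ such that
\[
R(h):=\sum_l\nu_lw_l^h=e^{-\mu h}+\ii F(\mu h),\qquad1\le h\le H .
\]
Let $\bz_k=q^k(\sqrt{\nu_l}\,w_l^k)_l\in\mathbb C^L$. Then $\|\bz_k\|=q^k$ and
$\bz_j^*\bz_{j+h}=q^{2j+h}R(h)$. We claim that
\begin{equation}\label{eq:zdist}
\|\bz_j-\bz_k\|^2\le(1+1/\eta)(q^{2j}-q^{2k}),\qquad k=j+h>j .
\end{equation}
For $h\le H$, the left side equals
$q^{2j}[(1-q^h)^2+2q^h(1-e^{-\mu h})]$. The claim then follows from
$1-e^{-\mu h}\le\lambda h/\eta$ and $2\lambda hq^h\le1-q^{2h}$. For $h>H$, it
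follows from $(1+q^h)^2\le2(1-q^{2h})$.

A \emph{model point} is a pair $(\ba,t)\in\mathbb C^L\times\R$. For two model
points, put
\[
\bar\psi\bigl((\ba,t),(\ba',t')\bigr)=t-t'+\sigma\im(\ba^*\ba').
\]
Define $\bar\Delta_1$ and $\bar\Delta_2$ like $\Delta_1$ and $\Delta_2$, using
$\bar\psi$ and the distance $\|\ba-\ba'\|$. Consider
\[
\bar\bp_k=\Bigl(\bz_k,\ \frac C2q^{2k}\Bigr),\qquad
\bar\bs_k=\Bigl(-\frac{\ii C}{\sigma}\bz_k,\ \Bigl(G-\frac C2\Bigr)q^{2k}\Bigr).
\]
They satisfy
$\bar\psi(\bar\bs_k,\bar\bp_j)=Gq^{2k}-\frac C2\|\bz_k-\bz_j\|^2$. Put
$Q=q^{2\min(j,k)}$ and $G'=G+C/2$. Direct substitution gives
\begin{align}
\bar\Delta_1(\bar\bs_k,\bar\bp_k;\bar\bp_j)
&=\tfrac\eta2\|\bz_k-\bz_j\|^2,&&j\ne k,\label{eq:m1}\\
\bar\Delta_1(\bar\bs_k,\bar\bp_k;\bar\bs_j)
&=\tfrac\eta2q^{2k}+(G-\tfrac C2)q^{2j}+O(Q/\sigma),&&j\ge0,\label{eq:m2}\\
\bar\Delta_2(\bar\bs_k,\bar\bp_k;\bar\bs_j)
&=G(q^{2j}-q^{2k})-\tfrac12(C+C^2/\sigma^2)\|\bz_j-\bz_k\|^2,&&j<k,
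\label{eq:m3}\\
\bar\Delta_2(\bar\bs_k,\bar\bp_k;\bar\bp_j)
&=Q\bigl[\tfrac\eta2+O(1/\sigma)+q^h(\sigma\im R(h)-G'q^h)\bigr],&&h=k-j>0.
\label{eq:m4}
\end{align}

We claim that all four quantities are at least $\delta Q$, for some
$\delta\in(0,1)$ independent of $j$ and $k$. For \eqref{eq:m1}, use
$\|\bz_k-\bz_j\|\ge|q^k-q^j|$. For \eqref{eq:m2}, use $G-C/2\ge2$. For
\eqref{eq:m3}, use \eqref{eq:zdist} and $C+C^2/\sigma^2<1+2\eta$.

For \eqref{eq:m4}, it suffices to show that the last term in the bracket is at
least $-\eta/4$. If $h>H$, this term is $O(1/\sigma)$. Choose $t_1=t_1(\eta)$
with $G'e^{-2\eta t_1}\le\eta/4$. If $h\le H$ and $\mu h\ge t_1$, the bound
follows from $F\ge0$. In the remaining case, $\mu h\in[\mu,t_1]$, and the term is
positive for large $\sigma$ because
\[
\sigma\min_{[\mu,t_1]}F=(1+o(1))\frac2\pi\sigma\mu\ln\frac1\mu
\longrightarrow\frac{1+8\eta}{2\eta}>\frac{1+4\eta+3\eta^2}{2\eta}=G'.
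\]
This proves the claim. From now on, $\sigma$ is fixed.

\emph{Step 2: an unconstrained run.} Regard $\mathcal E=\mathbb C^{L+1}$ as a
real Euclidean space of dimension $n_0=2L+2$. Let
$\bS=-\ii\diag(\sigma_0,\dots,\sigma_L)$, with distinct
$\sigma_l\in[\sigma-\delta/4,\sigma]$. As a real matrix, $\bS$ is skew-symmetric
and invertible, and $\|\bS\|\le\sigma$. Its bilinear form satisfies
\begin{equation}\label{eq:close}
|\re(\ba^*\bS\ba')-\sigma\im(\ba^*\ba')|\le\tfrac\delta4\|\ba\|\,\|\ba'\| .
\end{equation}
The eigenvalues $\pm\ii\sigma_l$ are distinct. We can therefore choose $\bd$ so
that the real Krylov spaces $\cK_k=\spn\{\bd,\dots,\bS^{k-1}\bd\}$ have dimension
$k$ for $k\le n_0$.

Run one-block TriMR on $\mathcal E$ from $\bs_0=\zero$, without constraints. We
show by induction that the $k$th search set is $\cK_k$ and that
$\bp_k\in\cK_{k+1}\setminus\cK_k$, for $k<n_0$. This holds for $\bp_0=\bd$. For
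$k\ge1$, the vector $\br(\bs_{k-1})=\bp_{k-1}-\bs_{k-1}\in\cK_k$ is nonzero. It is
a descent direction for $\|\br\|^2$ at $\bs_{k-1}$, because the symmetric part of
$\bI+\bS$ is $\bI$. Hence $\bs_k\notin\cK_{k-1}$, and so
$\bp_k=\bd-\bS\bs_k\notin\cK_k$.

Let $\cP=\{\bs_k,\bp_k:k<n_0\}$ and $\bs^\circ=(\bI+\bS)^{-1}\bd$. We claim that
$\bs^\circ\notin\conv\cP$. Put $\br=\br(\bs_{n_0-1})\ne\zero$ and
$\bu=(\bI+\bS)^\top\br$. By residual minimization, $\bu$ is orthogonal to
$\cK_{n_0-1}$, which contains all points of $\cP$ except $\bp_{n_0-1}$. Since
$\bp_{n_0-1}=\bs_{n_0-1}+\br$ and
$\bs^\circ=\bs_{n_0-1}+(\bI+\bS)^{-1}\br$, we have
$\bu^\top\bp_{n_0-1}=\bu^\top\bs^\circ=\|\br\|^2$. So $\bs^\circ\in\conv\cP$
would force $\bs^\circ=\bp_{n_0-1}$. This means $\bS\br=\zero$, which is
impossible.

Choose $\bn$ with $\bn^\top(\bw-\bs^\circ)<0$ for all $\bw\in\cP$, and put
$\bo=\bs^\circ-(\bI+\bS)^{-1}\bn$. If $\bn$ is scaled to be short enough, then
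\begin{equation}\label{eq:separate}
\br(\bo)=\bn,\qquad\bn^\top(\bw-\bo)<0\quad\text{for all }\bw\in\cP .
\end{equation}

\emph{Step 3: placing the model at $\bo$.} Identify $\mathbb C^L$ unitarily with
the complex orthogonal complement of $\bn$ in $\mathcal E$. For
$\varepsilon>0$, map model points into $\mathcal E$ by
\[
(\ba,t)\longmapsto\bo+\varepsilon\ba
-\varepsilon^2\bigl(t-\tfrac12\|\ba\|^2\bigr)\bn/\|\bn\|^2 .
\]
Let $\bs_k'$ and $\bp_k'$ be the images of $\bar\bs_k$ and $\bar\bp_k$. By
\eqref{eq:psi} and \eqref{eq:triangle},
\[
\psi(\bo+\bu,\bo+\bv)=\bigl(\tfrac12\|\bu\|^2-\bn^\top\bu\bigr)
-\bigl(\tfrac12\|\bv\|^2-\bn^\top\bv\bigr)+\bu^\top\bS\bv .
\]
Model points of index $k$ have $\|\ba\|\le q^k$ and $|t|\le Gq^{2k}$. Take two of
them, with indices $j$ and $k$. By \eqref{eq:close}, the value of
$\varepsilon^{-2}\psi$ at their images differs from $\bar\psi$ by at most
$(\delta/4+O(\varepsilon))Q$. The squared distance of the images, divided by
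$\varepsilon^2$, differs from the model value by $O(\varepsilon^2)Q$. The
constants do not depend on $j$ or $k$. Thus, for small $\varepsilon$, the
quantities \eqref{eq:m1}--\eqref{eq:m4} remain positive when they are formed with
$\Delta_1$, $\Delta_2$ and the images. Since $G>2$, we also have
$\psi(\bs_k',\bp_k')>\varepsilon^2q^{2k}$.

For $\bw\in\cP$, both $\Delta_1(\bs_k',\bp_k';\bw)$ and
$\Delta_2(\bs_k',\bp_k';\bw)$ tend to $-\bn^\top(\bw-\bo)$ as
$\varepsilon\to0$, uniformly in $k$. By \eqref{eq:separate}, they too are
positive for small $\varepsilon$. Fix such an $\varepsilon$. It does not depend
on $K$.

\emph{Step 4: the feasible set.} Pass to $\mathcal E\times\R^{K+1}$, extending
$\bd$ and $\bS$ by zero. Let $\be_1,\dots,\be_{K+1}$ be the new coordinate
vectors, and let $\be_0=\zero$. For $0\le k\le K$, put
\[
\bs_k''=\bs_k'+\tau\be_k,\qquad\bp_k''=\bp_k'+\tau\be_{k+1}.
\]
Choose $\tau>0$ so small that the finitely many strict inequalities of Step~3
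with $j,k\le K$ persist. Let
$\cC=\conv(\cP\cup\{\bs_k'',\bp_k'':k\le K\})$, and run one-block TriMR on $\cC$
from zero.

Since $\cP\subseteq\cC$, Lemma~\ref{lem:opt} shows that the iterates and best
responses with indices below $n_0$ are those of Step~2. At iteration $n_0$, the
affine hull is therefore $\mathcal E$. Suppose that at iteration $n_0+k$, where
$k\le K$, it is $\mathcal E+\spn\{\be_1,\dots,\be_k\}$. The new coordinates are
nonnegative on $\cC$, so
\[
\cC_{n_0+k}=\conv\bigl(\cP\cup\{\bs_0'',\dots,\bs_k'',
\bp_0'',\dots,\bp_{k-1}''\}\bigr).
\]
By Step~3 and Lemma~\ref{lem:opt}, the best response to $\bs_k''$ is $\bp_k''$,
and $\bs_k''$ minimizes $g$ over this set. Thus $\bs_{n_0+k}=\bs_k''$, the
direction $\be_{k+1}$ is added, and the induction continues. We conclude that
$g_K\ge g_{n_0+K}>\varepsilon^2q^{2K}$, while $g_0=\frac12\|\bd\|^2$.
Section~\ref{sec:oneblock} completes the proof.
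\end{proof}

\section{Convergence bounds for constrained TriCG}\label{sec:cg}
\subsection{An upper bound}
We now sum the Galerkin inequalities over all pairs of iterates. The weights come
from a fractional difference operator, which acts like a multiplier of
Zames--Falb type \cite{ZF}.

\begin{theorem}\label{thm:cgupper}
Let $0<\theta<1$, and put
\[
\alpha=\frac2\pi\arctan\frac\theta\sigma,\qquad
\ell=\biggl\lceil\Bigl(\frac{32(1+\sigma^2)}{1-\theta}\Bigr)^{1/\alpha}
\biggr\rceil .
\]
The gaps of constrained TriCG satisfy \eqref{eq:linear} with $\Gamma=\ell$. For
large $\sigma$, the choice $\theta=1-1/\ln\sigma$ gives
$\ell=\sigma^{(\pi+o(1))\sigma}$.
\end{theorem}

\begin{proof}
Let $i<j$. By \eqref{eq:galerkin} and \eqref{eq:nested},
$\psi(\bs_i,\bs_j)\ge\frac12\|\bs_j-\bs_i\|^2$ and
$\psi(\bs_j,\bp_i)\le-\frac12\|\bp_i-\bs_j\|^2$. So \eqref{eq:triangle} gives
\begin{equation}\label{eq:step}
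\begin{aligned}
g_i&=\psi(\bs_i,\bs_j)+\psi(\bs_j,\bp_i)-(\bs_j-\bs_i)^\top\bS(\bp_i-\bs_j)\\
&\le\psi(\bs_i,\bs_j)+\tfrac12\sigma^2\|\bs_j-\bs_i\|^2
\le(1+\sigma^2)\psi(\bs_i,\bs_j).
\end{aligned}
\end{equation}

Put $\bz_j=\bs_j-\bs_0$ for $0\le j\le2\ell$, and $\bz_j=\zero$ otherwise. Let
$\psi_{j,h}=\psi(\bs_0+\bz_j,\bs_0+\bz_{j+h})$. By \eqref{eq:triangle} with
$\bu=\bs_0$ and telescoping, $\Omega_h=\sum_j\psi_{j,h}$. We have
$\psi_{j,h}\ge\frac12\|\bz_{j+h}-\bz_j\|^2$, except possibly for the
$\min(h,2\ell)$ indices with $1\le j\le2\ell<j+h$. For these indices,
$\psi_{j,h}+2g_0\ge\frac12\|\bz_j\|^2$, because
$\frac12\|\bz_j\|^2\le\psi(\bs_0,\bs_j)\le g_0$. Together with \eqref{eq:step},
this shows that $E_h=\Omega_h+2\min(h,2\ell)g_0$ satisfies
\begin{equation}\label{eq:Eh}
E_h\ge\tfrac12D_h\quad(h\ge1),\qquad
E_h\ge\frac1{1+\sigma^2}\sum_{j=0}^{\ell}g_j\quad(1\le h\le\ell).
\end{equation}

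Write $1-(1-w)^\alpha=\sum_{h\ge1}a_hw^h$. Then $a_h>0$ and $\sum_ha_h=1$. The
argument of $(1-e^{\ii\xi})^\alpha=\sum_ha_h(1-e^{\ii h\xi})$ is at most
$\pi\alpha/2$ in modulus. Hence Lemma~\ref{lem:fourier} applies with
$b_h=\theta a_h/(2\sigma)$. It gives
$\sum_ha_h\Omega_h\le\frac\theta2\sum_ha_hD_h\le\theta\sum_ha_hE_h$, and so
\[
(1-\theta)\sum_ha_hE_h\le4g_0\sum_ha_h\min(h,\ell).
\]
From $\min(h,\ell)\le2\ell(1-e^{-h/\ell})$, we get
\[
\sum_ha_h\min(h,\ell)\le2\ell(1-e^{-1/\ell})^\alpha\le2\ell^{1-\alpha}.
\]
In particular, $\sum_{h>\ell}a_h\le2\ell^{-\alpha}\le\frac12$. The second
inequality in \eqref{eq:Eh} now yields
\[
\sum_{j=0}^{\ell}g_j\le\frac{16(1+\sigma^2)}{1-\theta}\,\ell^{1-\alpha}g_0
\le\frac\ell2\,g_0 .
\]
The same argument applies from any starting index, so Lemma~\ref{lem:sum} holds
with $\Lambda=\ell/2$. For $\theta=1-1/\ln\sigma$, we have
$1/\alpha=(\pi/2+o(1))\sigma$ and $32(1+\sigma^2)/(1-\theta)=\sigma^{2+o(1)}$.
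\end{proof}

\subsection{A matching lower bound}
As in the bigger-number game of \cite{ZS}, each iterate in our example is beaten
by all later ones, with a bonus for its successor. To reach the constant $\pi$,
the steps must be almost $\sigma$ times shorter than the error, although each
best response must outperform the solution itself. We achieve this with two
interleaved sequences of iterates, each extrapolated to distant vertices.

\begin{theorem}\label{thm:cglower}
For all sufficiently large $\sigma$, there is a number
$q=1-\sigma^{-(\pi+o(1))\sigma}$ with the following property. For every $K\ge1$,
there are a problem \eqref{eq:problem}, with $\|\bA\|\le\sigma$ and with simplices
$\cX,\cY\subset\R^{K+1}$, and an initial guess $\bs_0\ne\bs_\star$, for which
constrained TriCG satisfies
\[
\|\bs_k-\bs_\star\|^2\ge\tfrac12q^{2k}\|\bs_0-\bs_\star\|^2,\qquad
g_k\ge\frac{q^{2k}}{\ln\sigma}\,g_0,\qquad0\le k\le K .
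\]
\end{theorem}

\begin{proof}
All constants in $O(\cdot)$ are absolute. Put
\[
\alpha=\frac2\pi\arctan\frac1\sigma,\qquad\omega=\frac{\sigma}{\ln\sigma},\qquad
q=\bigl(1-\omega^{-2/\alpha}\bigr)^{1/2}.
\]
Then $q$ has the stated form, and $1-q\le1/\omega\le1/2$ for large $\sigma$. Write
$(1-w)^{-\alpha}=\sum_{i\ge0}c_iw^i$, where $1=c_0\ge c_1\ge\dots>0$. Put
$\kappa_h=\sum_{i\ge0}c_{i+h}q^{2i}$. Then $\kappa_0=\omega^2$ and
$0\le\kappa_h-\kappa_{h+1}\le1$.

\emph{Step 1: the matrix.} Index the coordinates by $0,\dots,K$. Let $\bT$ be the
Toeplitz matrix with symbol $t(w)=(1-qw)^{-\alpha}(1-q/w)^{-1}$, that is,
\[
T_{jk}=q^{j-k}\kappa_{j-k}\quad(j\ge k),\qquad
T_{jk}=q^{k-j}\kappa_0\quad(j\le k).
\]
Let $\bE$ be the skew-symmetric tridiagonal matrix with $E_{k,k+1}=\gamma_k$,
where $\gamma_0=\omega\sigma/8$ and $\gamma_k=\sigma/8$ for $k\ge1$. Define
\[
\bB=\bT+\omega^2\be_0\be_0^\top+\bE,\qquad\bG=\tfrac12(\bB+\bB^\top).
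\]

For $|w|=1$, put $\zeta=1-qw$, $\varphi=|\arg\zeta|$ and $\beta=1-\alpha$. Then
$t=\zeta^\beta/|\zeta|^2$ and $\sigma=\tan(\pi\beta/2)$. Also
$\cos\varphi\ge|\zeta|/2$, because $|1-\zeta|<1$. By concavity of the sine,
\[
\sigma\re t-|\im t|
=\sqrt{1+\sigma^2}\,|\zeta|^{\beta-2}\sin\bigl(\beta(\tfrac\pi2-\varphi)\bigr)
\ge\sigma\beta|\zeta|^{\beta-2}\cos\varphi
\ge\frac{\sigma\beta}{2^{1+\alpha}}\ge\frac\sigma4 .
\]
Thus $\sigma\re(\bu^*\bT\bu)-|\im(\bu^*\bT\bu)|\ge\frac\sigma4\|\bu\|^2$ for all
complex $\bu$. Moreover,
\[
|\bu^*\bE\bu|\le2\sum_k\gamma_k|u_ku_{k+1}|
\le\tfrac\sigma8\omega^2|u_0|^2+\tfrac\sigma4\|\bu\|^2 .
\]
It follows that $\bG$ is positive definite and that
$|\bu^*(\bB-\bG)\bu|\le\sigma\bu^*\bG\bu$. So the skew-symmetric matrix
$\bS=\bG^{-1/2}(\bB-\bG)\bG^{-1/2}$ has $\|\bS\|\le\sigma$.

We use the one-block problem with this $\bS$ and with $\bd=\zero$, and we
represent the point $\bG^{1/2}\bv$ by $\bv$. In these coordinates, the inner
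product is $\langle\cdot,\cdot\rangle_\bG$, and
$\psi(\bs,\bv)=(\bs-\bv)^\top\bB\bs-\frac12\|\bv-\bs\|_\bG^2$.

\emph{Step 2: the simplex.} Put $m_0=m_1=1$, $m_2=2$, and $m_j=\omega$ for
$j\ge3$. Define
\[
\bs_j=q^j\be_j,\qquad\bv_j=m_j\bs_j-(m_j-1)\bs_{j-2},\qquad
\cC=\conv\{\zero,\bv_0,\dots,\bv_K\},
\]
so that $\bv_0=\bs_0$ and $\bv_1=\bs_1$. The $\bv_j$ are linearly independent.
Hence $\cC$ is a simplex, and $\cC\cap\aff\{\bv_0,\dots,\bv_k\}$ is its face
$\mathcal F_k=\conv\{\bv_0,\dots,\bv_k\}$. By induction,
$\bs_k\in\mathcal F_k$. The solution is $\bs_\star=\zero$. We will show that
$\bs_k$ is the Galerkin point of $\mathcal F_k$, and that
$\bp(\bs_k)=\bv_{k+1}$ for $k<K$. This identifies the $\bs_k$ as the TriCG
iterates.

Consider the affine function
$\chi_k(\bv)=q^{-2k}(\bs_k-\bv)^\top\bB\bs_k$. Write it as $\chi_k'+\chi_k''$,
where $\chi_k''$ is the contribution of $\bE$. With Kronecker's $\delta$,
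\begin{equation}\label{eq:chi}
\chi_k'(\bs_j)=\sum_{0\le i<j-k}c_iq^{2i}+\omega^2\delta_{k0}(1-\delta_{j0}),
\qquad
\chi_k''(\bs_j)=q\gamma_k\delta_{j,k+1}-\frac{\gamma_{k-1}}q\delta_{j,k-1}.
\end{equation}
For $j\le k$, the value $\chi_k(\bs_j)$ is zero, except that it is negative for
$j=k-1$. Hence $\chi_k(\bv_j)=m_j\chi_k(\bs_j)\le0$ for $j\le k$. This is the
Galerkin condition on $\mathcal F_k$.

\emph{Step 3: the best responses.} By Lemma~\ref{lem:opt}, we must verify
\begin{equation}\label{eq:br}
\chi_k(\bv_{k+1})-\chi_k(\bv)\ge
q^{-2k}\langle\bv_{k+1}-\bs_k,\bv_{k+1}-\bv\rangle_\bG
\end{equation}
for every vertex $\bv\ne\bv_{k+1}$ of $\cC$.

We start with the left side. By \eqref{eq:chi},
$0\le\chi_k'(\bs_j)\le2\omega^2$, and
$|\chi_k'(\bs_j)-\chi_k'(\bs_{j-2})|\le2$ for $j\ge3$. Also
$0\le\chi_k'(\zero)\le2\omega^2$. So $\chi_k'=O(\omega^2)$ at all vertices. The
function $\chi_k''$ is nonpositive at $\bv_{k-1}$ and $\bv_{k+3}$, and it vanishes
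at all other vertices except $\bv_{k+1}$. There, with $\gamma_{-1}=0$,
\[
\chi_k''(\bv_{k+1})=m_{k+1}q\gamma_k+(m_{k+1}-1)\gamma_{k-1}/q
\ge q\omega\sigma/8 .
\]
The bound comes from the second term if $k=1$, and from the first term otherwise.
Thus the left side of \eqref{eq:br} is at least
$\frac1{16}\omega^2\ln\sigma-O(\omega^2)$.

It remains to show that the right side is $O(\omega^2)$. We have
$\|\bs_0\|_\bG^2=2\omega^2$ and
\begin{equation}\label{eq:gram}
\langle\bs_i,\bs_l\rangle_\bG=\tfrac12q^{2l}(\kappa_0+\kappa_{l-i}),
\qquad i\le l,\ l\ge1 .
\end{equation}
For $j\ge3$, this gives
$\|\bs_j-\bs_{j-2}\|_\bG^2=q^{2j-4}(c_0+c_1q^2)=O(q^{2j})$. Hence
$\|\bs_j\|_\bG$ and $\|\bv_j\|_\bG$ are $O(\omega q^j)$ for all $j$. The
Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:inner}
\langle\bv_{k+1}-\bs_k,\bv_j\rangle_\bG=O(\omega^2q^{2k})
\end{equation}
for $j\ge k-1$. Now let $j\le k-2$ and $l\in\{k-1,k,k+1\}$. By \eqref{eq:gram},
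the bound on the differences of $\kappa_h$, and $1-q\le1/\omega$,
\[
\langle\bs_l,\bv_j\rangle_\bG
=\tfrac12q^{2k}(\kappa_0+\kappa_{k-j})+O(\omega q^{2k}).
\]
The main term does not depend on $l$. The coefficients of
$\bv_{k+1}-\bs_k=\omega\bs_{k+1}-\bs_k-(\omega-1)\bs_{k-1}$ sum to zero, so
\eqref{eq:inner} holds in this case too. This proves \eqref{eq:br} for large
$\sigma$.

Finally, $\|\bs_k\|_\bG^2\ge\omega^2q^{2k}=\frac12q^{2k}\|\bs_0\|_\bG^2$. By
\eqref{eq:error}, $g_k\ge\frac12\omega^2q^{2k}$. On the other hand,
$g_0\le\chi_0(\bv_1)\le1+\omega^2+\omega\sigma/8\le\frac12\omega^2\ln\sigma$.
Section~\ref{sec:oneblock} completes the proof.
\end{proof}

\section{Extension to general diagonal blocks}\label{sec:general}
For general $\bM$ and $\bN$, define $\psi$, the gap and the best responses from
$\mathcal L$ as before. Let the Galerkin point of $\cC_k$ be the saddle point of
$\mathcal L$ on $\cX_k\times\cY_k$. The substitution
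$\bx\mapsto\bM^{1/2}\bx$, $\by\mapsto\bN^{1/2}\by$ turns \eqref{eq:problem} into
a problem with identity diagonal blocks and off-diagonal block
$\bM^{-1/2}\bA\bN^{-1/2}$. It preserves convexity, affine hulls and the values of
$\mathcal L$. It therefore maps iterates to iterates and leaves $g_k$ unchanged.
With $\mathbf H=\diag(\bM,\bN)$, inequality \eqref{eq:error} becomes
$\|\bs_k-\bs_\star\|_{\mathbf H}^2\le2g_k$.

\begin{theorem}
The worst-case convergence factors \eqref{eq:rho} of constrained TriMR and
constrained TriCG are less than $1$ for every $\sigma>0$. They satisfy
\eqref{eq:main} as $\sigma\to\infty$.
\end{theorem}

\begin{proof}
By the substitution, we may assume $\bM=\bI$ and $\bN=\bI$. A bound
\eqref{eq:linear} gives $\rho\le(1+1/\Gamma)^{-1/2}<1$, and the middle expression
is $1-(1+o(1))/(2\Gamma)$ when $\Gamma\to\infty$.
Theorems~\ref{thm:mrupper} and~\ref{thm:cgupper} thus give the lower bounds on
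$1-\rho$ in \eqref{eq:main}. Theorems~\ref{thm:mrlower} and~\ref{thm:cglower}
give $\rho\ge q$ for their respective values of $q$. Letting $\eta\to0$ after
$\sigma\to\infty$ in the first of them yields the upper bounds on $1-\rho$.
\end{proof}

\section{Conclusions and open questions}\label{sec:end}
For linear SQD systems, TriCG and TriMR share their search spaces and their
convergence bounds. Under convex constraints, the comparison of the Galerkin
error with the minimal gap still holds on any one search set. The two methods,
however, now select different sets. In the worst case, gap minimization needs on
the order of $\sigma\ln\sigma$ iterations per digit of accuracy, and the Galerkin
choice needs $\sigma^{(\pi+o(1))\sigma}$. These statements concern unrestricted
dimension and say nothing about typical problems of moderate size. We have not
carried out numerical experiments.

Both upper bounds and Theorem~\ref{thm:cglower} remain valid if the affine hulls
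in \eqref{eq:sets} are replaced by convex hulls. The proof of
Theorem~\ref{thm:mrlower} uses affine hulls, and we do not know whether the
logarithm is necessary for the convex-hull version of TriMR. We also do not know
the worst-case factors when $\bM$ and $\bN$ are diagonal and the constraints are
simple bounds. Finally, the constrained methods have no short recurrences, and it
would be useful to know how much of the search set TriMR must retain to keep the
rate of Theorem~\ref{thm:mrupper}.

\begin{thebibliography}{99}\small
\bibitem{Bach} F.~Bach. Duality between subgradient and conditional gradient
methods. \emph{SIAM J. Optim.}, 25:115--129, 2015.

\bibitem{CP} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for
convex problems with applications to imaging. \emph{J. Math. Imaging Vision},
40:120--145, 2011.

\bibitem{DF} K.~Du and J.-J.~Fan. Convergence analysis of TriCG and TriMR for
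symmetric quasi-definite linear systems. arXiv:2611.04189, 2026.

\bibitem{Fe} M.~Feischl. Inf-sup stability implies quasi-orthogonality.
\emph{Math. Comp.}, 91:2059--2094, 2022.

\bibitem{FN} M.~Feischl and D.~Niederkofler. Quasi-orthogonality is a geometric
property. arXiv:2611.25919, 2026.

\bibitem{Ga} T.~Gantumur. Projection geometry and relaxed quasi-orthogonality for
inf-sup stable Galerkin methods. arXiv:2609.16265, 2026.

\bibitem{LH} S.~Lawphongpanich and D.~W. Hearn. Simplicial decomposition of the
asymmetric traffic assignment problem. \emph{Transportation Res. Part B},
18:123--133, 1984.

\bibitem{ADO} S.~McAleer, K.~Wang, J.~Lanier, M.~Lanctot, P.~Baldi, T.~Sandholm,
and R.~Fox. Anytime PSRO for two-player zero-sum games. arXiv:2201.07700, 2022.

\bibitem{MGB} H.~B. McMahan, G.~J. Gordon, and A.~Blum. Planning in the presence
of cost functions controlled by an adversary. In \emph{Proc. ICML}, pages
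536--543, 2003.

\bibitem{MO} A.~Montoison and D.~Orban. TriCG and TriMR: Two iterative methods
for symmetric quasi-definite systems. \emph{SIAM J. Sci. Comput.},
43:A2502--A2525, 2021.

\bibitem{SSY} M.~A. Saunders, H.~D. Simon, and E.~L. Yip. Two
conjugate-gradient-type methods for unsymmetric linear equations. \emph{SIAM J.
Numer. Anal.}, 25:927--940, 1988.

\bibitem{Yo} L.~C. Young. An inequality of the H\"older type, connected with
Stieltjes integration. \emph{Acta Math.}, 67:251--282, 1936.

\bibitem{ZF} G.~Zames and P.~L. Falb. Stability conditions for systems with
monotone and slope-restricted nonlinearities. \emph{SIAM J. Control},
6:89--108, 1968.

\bibitem{ZS} B.~H. Zhang and T.~Sandholm. Exponential lower bounds on the double
oracle algorithm in zero-sum games. arXiv:2405.06797, 2024.
\end{thebibliography}
\end{document}
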